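# A short proof of dominance for predictive densities in Gamma models with parametric constraints

Claude

*Autonomous unpublished manuscript*

SUMMARY

Let $X \sim \text{Ga}(\alpha_1,\beta)$ and $Y \sim \text{Ga}(\alpha_2,\beta)$ be independent, with known shapes and a scale $\beta$ confined to a proper subinterval $C=(a,b)$ of $(0,\infty)$. The density of $Y$ is to be estimated from $X$ under Kullback-Leibler loss. L'Moudden, Marchand, Kortbi and Strawderman (2017) proved that truncating the prior $1/\beta$ to $C$ gives a Bayes predictive density which dominates, on $C$, the one obtained by truncating to any strictly larger interval among $(a,\infty)$, $(0,b)$ and $(0,\infty)$. Their proof uses van Zwet's convex ordering of Gamma distributions and treats three cases in turn. We give a short, self-contained proof of the full theorem, equality cases included. The ordering theorem is replaced by a one-line Neyman-Pearson identity, and the three cases by one comparison of posterior odds.

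AMS 2020 subject classifications: 62C15, 62F15, 62F30

Keywords and phrases: Dominance; Gamma; Kullback-Leibler loss; Neyman-Pearson lemma; Posterior odds; Predictive density; Restricted parameter space.

## 1 Introduction

When a parameter is known to lie in an interval, it is natural to remove the prior mass outside that interval. Whether this lowers the frequentist risk at every remaining parameter value is a separate question. We consider it for independent

$$X|\,\beta \sim \text{Ga}(\alpha_1,\beta), \qquad Y|\,\beta \sim \text{Ga}(\alpha_2,\beta), \tag{1}$$

with known shapes $\alpha_1,\alpha_2>0$, scale $\beta \in \mathbb{R}_+=(0,\infty)$, and densities $p(\cdot|\beta)$ and $q(\cdot|\beta)$. Probability and expectation under the scale $t$ are denoted $P_t$ and $E_t$. A predictive density $\hat q(\cdot\,;X)$ for $Y$ has Kullback-Leibler risk

$$R_{KL}(\beta,\hat q) = E_\beta \log \frac{q(Y|\beta)}{\hat q(Y;X)}. \tag{2}$$

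For a nonempty open interval $A \subseteq \mathbb{R}_+$, the prior $t^{-1}\,\mathbb{I}_A(t)$ has Bayes predictive density (Aitchison, 1975)

$$\hat q_A(y;x) = \frac{\int_A q(y|t)\,p(x|t)\,dt/t}{\int_A p(x|t)\,dt/t}. \tag{3}$$

The choice $A=\mathbb{R}_+$ gives the minimum risk equivariant predictive density.

The main result of L'Moudden et al. (2017), their Theorem 3.1, states that $\hat q_C$ dominates $\hat q_{C'}$ on $C=(a,b)$ whenever $C' \neq C$ is one of $(a,\infty)$, $(0,b)$ and $\mathbb{R}_+$. It also determines when the risks coincide. This note proves that theorem, for all shapes and all such intervals, with two simplifications.

- **(A)** No ordering theorem for Gamma distributions is used. The inequality that is needed follows from the sign of a single integrand (Lemma 3.1), because the likelihood ratio of $(X,Y)$ is monotone in $X+Y$. The same integrand gives strictness.

- **(B)** The three choices of $C'$ and the equality cases are handled together (Theorem 3.1). At matched quantiles of $X$ and $X+Y$, neither posterior tail outside $C$ grows, so the posterior odds against $C$ cannot grow.

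The one-sided cases of the theorem are due to Kubokawa et al. (2013), who used an integral expression of the risk difference. Normal analogues appear in Hartigan (2004) and Fourdrinier et al. (2011). The recent admissibility results of Komaki (2026) and Li and Komaki (2026) concern Gamma models with unrestricted scales. The only earlier proof of the full theorem that we know of is that of L'Moudden et al. (2017), which relies on van Zwet (1964) and on inequalities of Misra and Arshad (2014). From that proof we keep the risk representation and the matching of quantiles. The device in (A) is that of Neyman and Pearson (1933), and the connection between informativeness of location experiments and the spread of their distributions is found in Lehmann (1988). None of these results is assumed below.

## 2 Bayes predictive densities and posterior probabilities

Put $S=X+Y$ and $\alpha=\alpha_1+\alpha_2$, so that $S \sim \text{Ga}(\alpha,\beta)$. Under the prior $1/t$ on $\mathbb{R}_+$, let $\Pi_1(\cdot|x)$ be the posterior distribution of the scale given $X=x$. The posterior given $(X,Y)=(x,y)$ depends only on $s=x+y$, and we denote it $\Pi_2(\cdot|s)$. Their densities at $t>0$ are

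$$\frac{x^{\alpha_1}\,e^{-x/t}}{\Gamma(\alpha_1)\,t^{\alpha_1+1}} \qquad \text{and} \qquad \frac{s^{\alpha}\,e^{-s/t}}{\Gamma(\alpha)\,t^{\alpha+1}}. \tag{4}$$

These are the laws of $x/G_1$ and $s/G_2$, where $G_1 \sim \text{Ga}(\alpha_1,1)$ and $G_2 \sim \text{Ga}(\alpha,1)$. Hence posterior tails are sampling probabilities, a classical feature of scale models (e.g., Lindley, 1958):

$$\Pi_1\big((t,\infty)\,|\,x\big) = P_t(X\le x), \qquad \Pi_2\big((t,\infty)\,|\,s\big) = P_t(S\le s). \tag{5}$$

**Lemma 2.1.** *In model (1), for every nonempty open interval $A\subseteq\mathbb{R}_+$ and every $\beta>0$,*

$$R_{KL}(\beta,\hat q_A) = R_{KL}(\beta,\hat q_{\mathbb{R}_+}) + E_\beta \log \Pi_1(A|X) - E_\beta \log \Pi_2(A|S), \tag{6}$$

*and all terms are finite.*

**Proof.** Reducing the range of integration in (3) from $\mathbb{R}_+$ to $A$ multiplies the numerator by $\Pi_2(A|x+y)$ and the denominator by $\Pi_1(A|x)$. Substitution in (2) gives (6), once the three terms on the right are known to be finite.

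This follows from the integrability of $X$, $S$, $\log X$ and $\log S$. For the first term, Bayes' rule shows that $q(y|\beta)/\hat q_{\mathbb{R}_+}(y;x)$ is the second density in (4) divided by the first, at $t=\beta$. Its logarithm is thus affine in $x,s,\log x,\log s$. For the second term, fix $c\in A$ and integrate (4) over $A\cap(c,\infty)$ to get $Kx^{\alpha_1}e^{-x/c}\le \Pi_1(A|x)\le 1$, with $K>0$ free of $x$. The third term is bounded in the same way. □

## 3 Dominance results

The following lemma compares two tests of the same size, one based on $X$ and the other on $S$.

**Lemma 3.1.** *In model (1), let $\beta,x,s>0$ satisfy $P_\beta(X\le x)=P_\beta(S\le s)$. Then $P_t(X\le x)-P_t(S\le s)$ is strictly positive for $t>\beta$ and strictly negative for $0<t<\beta$.*

**Proof.** The likelihood ratio of $(X,Y)$ for $t$ against $\beta$ is $\ell(S)$, where $\ell(z)=(\beta/t)^{\alpha}e^{(1/\beta-1/t)z}$. Let $D=\mathbb{I}(X\le x)-\mathbb{I}(S\le s)$. Since $E_\beta D=0$,

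$$P_t(X\le x)-P_t(S\le s) \;=\; E_\beta\big[D\,\ell(S)\big] \;=\; E_\beta\big[D\,\{\ell(S)-\ell(s)\}\big]. \tag{7}$$

We have $D\ge0$ when $S>s$, and $D\le 0$ when $S\le s$. For $t>\beta$, the function $\ell$ is strictly increasing, so the last integrand is nonnegative. It is positive on the event $\{X\le x,\ Y>s\}$, which has positive probability. For $t<\beta$, the function $\ell$ is strictly decreasing and the signs are reversed. □

We can now prove the theorem of L'Moudden et al. (2017).

**Theorem 3.1.** *In model (1), let $C=(a,b)$ with $0\le a<b\le\infty$, and let $C'\ne C$ be one of* **(i)** $(a,\infty)$, **(ii)** $(0,b)$, **(iii)** $\mathbb{R}_+$. *For every $\beta\in\mathbb{R}_+$ with $a\le\beta\le b$:*

**(a)** $R_{KL}(\beta,\hat q_C)\le R_{KL}(\beta,\hat q_{C'})$;

**(b)** *equality holds if and only if $C'=\mathbb{R}_+$ and $C$ is $(\beta,\infty)$ or $(0,\beta)$.*

*In particular, $\hat q_C$ dominates $\hat q_{C'}$ on $C$, with strictly smaller risk at every $\beta\in(a,b)$.*

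**Proof.** For $x>0$, let $s(x)>0$ be the unique solution of $P_\beta(S\le s(x))=P_\beta(X\le x)$. By the probability integral transform, $s(X)$ and $S$ have the same distribution under $P_\beta$. Write $\mu_x=\Pi_1(\cdot|x)$ and $\nu_x=\Pi_2(\cdot|s(x))$. Applying (6) to $C'$ and to $C$, with $s(X)$ in place of $S$, gives

$$R_{KL}(\beta,\hat q_{C'})-R_{KL}(\beta,\hat q_C) = E_\beta\left[\log\left(1+\frac{\mu_X(C'\setminus C)}{\mu_X(C)}\right)-\log\left(1+\frac{\nu_X(C'\setminus C)}{\nu_X(C)}\right)\right]. \tag{8}$$

By (5) and Lemma 3.1, the difference $\mu_x((t,\infty))-\nu_x((t,\infty))$ has the sign of $t-\beta$. Since $a\le\beta\le b$, the two possibly empty tails $L=(0,a]$ and $U=[b,\infty)$ satisfy, for every $x>0$,

$$\begin{aligned} \nu_x(L)&\le\mu_x(L), &&\text{with equality iff } a\in\{0,\beta\},\\ \nu_x(U)&\le\mu_x(U), &&\text{with equality iff } b\in\{\beta,\infty\}. \end{aligned} \tag{9}$$

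The set $C'\setminus C$ is $U$, $L$ or $L\cup U$, while $C$ is the complement of $L\cup U$. Therefore

$$0<\nu_x(C'\setminus C)\le\mu_x(C'\setminus C) \qquad\text{and}\qquad \nu_x(C)\ge\mu_x(C)>0 .$$

The integrand in (8) is thus nonnegative, which proves **(a)**.

If both relations in (9) are equalities, the integrand vanishes. Otherwise $\nu_x(C)>\mu_x(C)$ for all $x$, and the integrand is everywhere positive. So the risks agree exactly when $a\in\{0,\beta\}$ and $b\in\{\beta,\infty\}$. As $C$ is neither empty nor $\mathbb{R}_+$, this means that $C$ is $(\beta,\infty)$ or $(0,\beta)$, and then $\mathbb{R}_+$ is the only permitted $C'$. This proves **(b)**. □

**Remark 3.1.** *(A) The inequality in Lemma 3.1 is not new. With $F_\gamma$ the $Ga(\gamma,1)$ cdf, it is equivalent to the strict increase of $F_{\alpha_1}^{-1}(F_\alpha(z))/z$, which is the content of Lemma 3.1 of L'Moudden et al. (2017). They deduce it from van Zwet's stronger theorem that $F_{\alpha_1}^{-1}\circ F_\alpha$ is convex. Identity (7) replaces that theorem, the passage from convexity to the strict star-shaped property, and the quantile inequalities drawn from it.*

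*(B) Star orderings can also be obtained without van Zwet's theorem by a sign-change criterion (see Shaked, 1982, and the proof of Theorem 4 in Yu, 2009). On that route one shows that the two densities cross at most twice under every rescaling, identifies the sign pattern, and deduces the crossing pattern of the cdfs. Part (b) then needs a strict version of the conclusion. Identity (7) avoids these steps by keeping $X$ and $S$ on the same sample space, where $\{S\le s\}$ is a likelihood ratio region and $\{X\le x\}$ is a competitor of equal size.*

## 4 Illustration and final comments

For the exponential model $\alpha_1=\alpha_2=1$ with $\beta=1$, the matching condition is $e^{-x}=(1+s)e^{-s}$, and

$$P_t(X\le x)-P_t(S\le s) = e^{-s/t}\left\{1+\frac{s}{t}-(1+s)^{1/t}\right\}.$$

In this case Lemma 3.1 is Bernoulli's inequality.

The proof also explains the list (i)–(iii). These are precisely the larger intervals $C'$ for which $C'\setminus C$ consists of whole tails, and whole tails are what (9) controls. Some such restriction is necessary, as L'Moudden et al. (2017, Remark 3.1) observed. Indeed, for $0<a'<a$, Theorem 3.1 gives

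$$R_{KL}(a,\hat q_{(a',\infty)}) < R_{KL}(a,\hat q_{\mathbb{R}_+}) = R_{KL}(a,\hat q_{(a,\infty)}).$$
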